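# A short proof of asymptotic normality for minimum average variance estimation in partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia and Härdle [J. Multivariate Anal. 97 (2006) 1162–1184] obtained root-$n$ asymptotic normality for minimum average variance estimation (MAVE) in partially linear single-index models, with neither under-smoothing nor a root-$n$ pilot. We give a short, self-contained proof for the same iteration and the same bandwidths $h\sim n^{-\delta}$, $1/6<\delta<1/4$, including the normal limit of the link estimator.

The data are stationary and geometrically mixing, with martingale difference errors and a compactly supported Lipschitz design density. Smoothness, moment and identification conditions are imposed, and the trimming level must avoid a null set. Any consistent starting value is allowed. We also prove that the multivariate kernel pilot supplies one when it is run twice from a direction not orthogonal to the true one. The proof of normality rests on a least squares identity, an integration by parts and a contraction in the information norm.

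*AMS subject classification:* 62G08; 62G20; 62M10

*Keywords:* Asymptotic distribution; Local linear smoother; Partialling out; Single-index model; Strong mixing

## 1. Introduction

A semi-parametric estimator that is easy to compute may still be hard to analyze. MAVE [16] is an example: it alternates between two least squares problems, but its asymptotic theory involves long expansions of kernel sums. We consider it for the partially linear single-index model of Carroll et al. [2],
$$y=\beta_0^\top Z+g(\theta_0^\top X)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0. \tag{1.1}$$
Here $X\in\mathbb R^p$, $Z\in\mathbb R^q$, the link $g$ is unknown, and $\theta_0$ is a unit vector with positive first entry.

Xia and Härdle [15] derived the limit distribution of MAVE in (1.1) for time series. Their pilot need only be consistent, and their bandwidth may have the optimal order $n^{-1/5}$. The proof depends on three expansion lemmas, whose derivations are outlined in the article and deferred to a separate document.

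Several related results are available. Xia [14] studied a version of MAVE for the pure single-index model. Liang et al. [9] and Wang et al. [13] treated other estimators of (1.1) for independent data. For mixing data, du Roy de Chaumaray et al. [4] analyzed an empirical likelihood statistic at the true parameter. Andresen and Spokoiny [1] gave a general theory of alternating maximization of a fixed criterion, whereas the weights in MAVE change at every step. We know of no proof for the iteration of [15] other than the original one.

In this paper we regress the covariates, as well as the response, on the local linear design. The update then contains the covariates through their residuals, and the main cancellations become exact. This is the Frisch–Waugh identity [5], applied within each kernel window. Its use in partially linear models goes back to Robinson [11] and Speckman [12].

## 2. Estimation method and asymptotic results

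Write $U=(Z^\top,X^\top)^\top$, $\gamma=(\beta^\top,\theta^\top)^\top$ and $X_{ij}=X_i-X_j$. Take a current value $\gamma$ with $|\theta|=1$, local weights $w_{ij}$ with $\sum_iw_{ij}=1$, and outer weights $\hat\omega_j\ge0$. One step computes
$$(a_j,d_j)=\arg\min_{a,d}\sum_iw_{ij}(y_i-\beta^\top Z_i-a-d\,\theta^\top X_{ij})^2, \tag{2.1}$$
$$\gamma'=\arg\min_{\beta',\theta'}\sum_j\hat\omega_j\sum_iw_{ij}(y_i-\beta'^\top Z_i-a_j-d_j\theta'^\top X_{ij})^2. \tag{2.2}$$
The next value $\gamma^+$ is obtained by rescaling $\theta'$ to unit length and nonnegative first entry. Ties are broken arbitrarily, and $\theta$ is kept if $\theta'=0$.

There are two stages, both with a trimming level $c_0>0$. The *pilot stage* uses
$$w_{ij}\propto H(X_{ij}/b),\qquad \hat\omega_j=I\{\hat f(X_j)>c_0\},\qquad \hat f(x)=\frac1{nb^p}\sum_iH\Big(\frac{X_i-x}{b}\Big).$$
The *single-index stage* uses a weight function $G$ and
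$$w_{ij}\propto K(\theta^\top X_{ij}/h),\qquad \hat\omega_j=G(\theta^\top X_j)I(\hat f_j>c_0),\qquad \hat f_j=\frac1{nh}\sum_iK(\theta^\top X_{ij}/h).$$

Fix $k_n$ with $k_n/\log n\to\infty$. A *final value* of a stage is any iterate of index at least $k_n$, or any limit point of the iterates. In particular, the limit is a final value whenever it exists. Let $\tilde\gamma$ and $\hat\gamma$ be final values of the two stages. Let $\hat g(v)$ be the intercept in (2.1) at $\hat\gamma$, with $\theta^\top X_j$ replaced by $v$.

**Lemma 1.** *Suppose that (C1)–(C6) of Section 5 hold, $b\to0$ and $nb^{p+2}/\log n\to\infty$.*

(i) *For every fixed starting value, $\tilde\beta\to\beta_0$ in probability.*

(ii) *For every starting $\theta$ with $\theta^\top\theta_0\ne0$, there is a neighborhood of $\beta_0$ such that $\tilde\gamma\to\gamma_0$ in probability whenever the starting $\beta$ lies in it with probability tending to one.*

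Thus two runs from such a $\theta$, the second starting with the $\tilde\beta$ of the first, give a consistent pilot. The proof in [15] likewise replaces the starting $\beta$ by one close to $\beta_0$ before it treats $\theta$.

Let $T=\theta_0^\top X$ have density $f_0$, and put
$$m(v)=E(U\mid T=v),\qquad \omega(v)=G(v)I\{f_0(v)>c_0\},\qquad \Lambda(d)=\operatorname{diag}(I_q,dI_p),$$
$$\xi=\Lambda(g'(T))\{U-m(T)\},\qquad W_0=E\{\omega(T)\xi\xi^\top\},\qquad W_2=E\{\omega(T)^2\varepsilon^2\xi\xi^\top\}.$$

**Theorem 1.** *Suppose that (C1)–(C6) hold, that $h\sim n^{-\delta}$ with $1/6<\delta<1/4$, and that*
$$E\{\varepsilon_i\mid U_i,\ (U_j,y_j),\,j<i\}=0. \tag{2.3}$$
*Start the single-index stage at any consistent estimator $\tilde\gamma$, such as that of Lemma 1(ii). Then*
$$n^{1/2}(\hat\gamma-\gamma_0)\xrightarrow{D}N(0,W_0^-W_2W_0^-),$$
*where $W_0^-$ is the Moore–Penrose inverse. If also $f_0(v)>0$ and $\sigma^2(\cdot)=E(\varepsilon^2\mid T=\cdot)$ is continuous at $v$, then, with $\kappa_2=\int u^2K(u)\,du$,*
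$$(nh)^{1/2}\{\hat g(v)-g(v)-\tfrac12\kappa_2g''(v)h^2\}\xrightarrow{D}N\Big(0,\ \frac{\sigma^2(v)}{f_0(v)}\int K^2\Big).$$

This is Theorem 1 of [15], in the normalization derived in its proof. That proof takes $G\equiv1$ and assumes that no point is trimmed. We treat both $G$ and the trimming, and $G$ then enters $W_2$ squared.

The conditioning in (2.3) includes $U_i$, as in [4]. The condition in [15] has to be read in this way. Indeed, let the $\varepsilon_i$ be independent random signs, independent of an i.i.d. design $(X_i)$, and let $Z_i=\varepsilon_i(\varepsilon_{i-1}+\varepsilon_{i-2})$. Then $\varepsilon_i$ has mean zero given the past, and also given $U_i$. But $Z_i\varepsilon_i=\varepsilon_{i-1}+\varepsilon_{i-2}$ is autocorrelated, so $W_2$ is not the long-run variance of the score.

## 3. Comparison of the proofs

The argument differs from that of [15] in three places.

1. *The score.* In [15] the intercepts $a_j$ and slopes $d_j$ are expanded, with explicit bias and noise terms, and substituted into (2.2). Here identity (5.6) removes the locally linear part of $g$ exactly. The intercepts are never expanded, and a bound on the slope error is enough.

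2. *The double sum.* In [15] the noise term requires a Fourier bound for double kernel sums, uniform in $\theta$; see also [4]. Here an increment bound moves the sum to $\theta_0$. There we integrate by parts, as in Koksma's inequality [8], and use only second moments.

3. *The iteration.* In [15] the limit of the normal matrix of (2.2) is computed and diagonalized against a second limit matrix. Here it is only bounded above and below. The idea of a contraction comes from [15], and also appears in [1]. Measuring the error in the norm of $W_0$, as is customary for preconditioned linear iterations, makes the limit unnecessary.

## 4. Conclusion

Each MAVE step contracts towards the same linear statistic, up to an error $o_P(n^{-1/2})$, and this gives both limit laws. We do not assert that the iterates converge exactly, and the theorem does not need it. We also do not prove that a single pilot run from a distant $\beta$ estimates $\theta_0$ consistently. Errors that violate (2.3), mentioned in a remark in [15], are not treated.

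## 5. Assumptions and proofs

(C1) The observations are stationary and strongly mixing, with geometrically decreasing coefficients $\alpha(k)$.

(C2) $X$ has a Lipschitz density $f$ on $\mathbb R^p$ with compact support $\mathcal D$.

(C3) $G\ge0$ is Lipschitz, and $f_0'(v)$ exists and is nonzero wherever $f_0(v)=c_0$.

(C4) $g$ has a bounded third derivative. The functions $\nu(x)=E(Z\mid X=x)$ and $\pi(x)=E(ZZ^\top\mid X=x)$ are Lipschitz on $\mathcal D$. Also, $E(|Z|^3+|y|^3\mid X)$ is bounded and $E|Z\varepsilon|^2<\infty$.

(C5) $K$ and $H$ are symmetric Lipschitz densities with compact support, and $\int uu^\top H(u)\,du=I_p$.

(C6) For $\mathcal A=\{\omega(T)>0\}$ and for $\mathcal A=\{f(X)>c_0\}$, the matrix $E\{I_{\mathcal A}\operatorname{Cov}(Z\mid X)\}$ is positive definite and $E\{I_{\mathcal A}g'(T)^2\}>0$.

We read the bounded derivatives of [15] as Lipschitz conditions. Three requirements are made explicit here:

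- Without a second moment for $Z\varepsilon$, the matrix $W_2$ need not exist.
- Identification must hold on the region that is not trimmed, as in (C6).
- The trimming indicator must stabilize, which (C3) ensures. As $f_0$ is Lipschitz, the condition on $c_0$ holds for almost every $c_0$.

The joint density inequality (C3) of [15] and its conditions on pairs of observations are not needed. The second event in (C6) is used only in Lemma 1.

Throughout, $c$ and $C$ are positive nonrandom constants. We record three consequences of the conditions.

First, let $\psi$ be Lipschitz on $\mathcal D$, with $\|\psi\|_{\rm Lip}$ the sum of its supremum norm and Lipschitz constant. For $z=(\theta,v)$, let $Q_\psi(z)$ be the integral of $\psi f$ over the hyperplane $\theta^\top x=v$. Rotating and translating the hyperplane gives
$$|Q_\psi(z)-Q_\psi(z')|\le C\|\psi\|_{\rm Lip}|z-z'|. \tag{5.1}$$
The proof of Theorem 1 uses the smoothness of $f$ only through (5.1), for $\theta$ near $\theta_0$. So, given a consistent start, it also covers densities with boundary jumps that satisfy (5.1).

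Second, by (C3) the set $\mathcal V=\{f_0=c_0\}$ is finite, and $|f_0(v)-c_0|\ge c\min\{1,\operatorname{dist}(v,\mathcal V)\}$.

Third, $\xi$ lies in the orthogonal complement $\mathcal E$ of $(0^\top,\theta_0^\top)^\top$, and $W_0$ is positive definite on $\mathcal E$. To see this, suppose $(x_1^\top,x_2^\top)\xi=0$ on $\{\omega(T)>0\}$. Taking the variance given $X$ yields $x_1=0$. Then $x_2^\top X$ equals a function of $T$ with positive probability. Since $X$ has a density, $x_2$ is parallel to $\theta_0$.

Besides the ergodic theorem, we use three classical results.

**Bernstein-type inequality** [10, Theorem 2.1]. For a centered stationary mixing sequence bounded by $M$, and for $1\le\ell\le n$ and $t>4\ell M$, the sum of $n$ terms exceeds $t$ in absolute value with probability at most
$$4\exp\{-t^2/(64n\sigma_\ell^2/\ell+\tfrac83t\ell M)\}+4n\alpha(\ell)/\ell.$$
Here $\sigma_\ell^2$ is the variance of a sum of $\ell$ consecutive terms.

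**Davydov's inequality** [3]. If $A$ and $B$ depend on a past and a future separated by $\ell$, and $1/s+1/s'<1$, then $|\operatorname{Cov}(A,B)|\le C\alpha(\ell)^{1-1/s-1/s'}\|A\|_s\|B\|_{s'}$.

**Martingale central limit theorem** [6, Theorem 3.2]. Let $M_{ni}$ be martingale differences for a fixed filtration. Suppose $E\max_iM_{ni}^2$ is bounded, and that $\max_i|M_{ni}|\to0$ and $\sum_iM_{ni}^2\to\sigma^2$ in probability. Then $\sum_iM_{ni}\to N(0,\sigma^2)$ in distribution.

### 5.1. Proof of the main results

In this section $O(a)$ means bounded by $Ca$ on an event whose probability tends to one. Similarly, $o(a)$ means bounded by $a$ times a random variable that tends to zero in probability. The event and the random variable do not depend on $\gamma$ or $j$. The bounds therefore apply to all iterates at once.

Write $\langle\phi\rangle_j=\sum_iw_{ij}\phi_{ij}$. In the single-index stage, put
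$$t_i=\theta^\top X_i,\qquad u_{ij}=(t_i-t_j)/h,\qquad Y_i=y_i-\beta^\top Z_i.$$
The weighted least squares fit of $\phi$ on $(1,u)$ at $j$ has
$$\text{slope}=\frac{\langle u\phi\rangle_j-\langle u\rangle_j\langle\phi\rangle_j}{\langle u^2\rangle_j-\langle u\rangle_j^2},\qquad \text{intercept}=\langle\phi\rangle_j-\langle u\rangle_j\cdot\text{slope}. \tag{5.2}$$
Denote its residual by $\phi^\circ_{ij}$.

Choose $\epsilon_n\to0$ with $n^{1/2}\epsilon_n\to\infty$ and $|\tilde\gamma-\gamma_0|=o_P(\epsilon_n)$. Bounds for this stage are uniform over $\Gamma_n=\{\gamma:|\theta|=1,\ |\gamma-\gamma_0|\le\epsilon_n\}$ and over $j$ with $f_0(T_j)>c_0/2$. By Lemma 5.1(a), all other $j$ have $\hat\omega_j=\omega(T_j)=0$. Put
$$\Delta=|\gamma-\gamma_0|,\qquad \rho=h+\Delta,\qquad r=\Delta+n^{-1/2},\qquad \delta_n=(\log n)^3(nh)^{-1/2}.$$
The range of $\delta$ gives
$$\delta_n=o(h),\qquad h^3+h\delta_n+\delta_n^2/h=o(n^{-1/2}),\qquad (\log n)^3=o(n^{1/2}h^2).$$
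Finally, let $\Lambda_j=\Lambda(g'(T_j))$ and $\Sigma(v)=\operatorname{Cov}(U\mid T=v)$, and define
$$N_n=\frac1n\sum_i\omega(T_i)\xi_i\varepsilon_i,\qquad S_{L,\varphi}(\theta,v)=\frac1{nh}\sum_iL\Big(\frac{\theta^\top X_i-v}{h}\Big)\varphi_i.$$

**Lemma 5.1.** *Under the conditions of Theorem 1:*

(a) *$\hat f_j=f_0(T_j)+O(\rho)$ for all $j$, and $n^{-1}\sum_j|\hat\omega_j-\omega(T_j)|=O(\rho)$.*

(b) *$|\langle u\rangle_j|+|\langle uU\rangle_j|=O(h)$, $\langle u^2\rangle_j=\kappa_2+O(\rho)$ and $\langle|U|^2\rangle_j=O(1)$. Moreover, $U^\circ_{ij}=U_i-m_j-m_j'u_{ij}$, where $m_j=m(T_j)+O(\rho)$ and $m_j'=O(h)$, and*
$$\langle U^\circ u^2\rangle_j=O(\rho),\qquad \langle U^\circ U^{\circ\top}\rangle_j=\Sigma(T_j)+o(1).$$

(c) *$d_j=g'(T_j)+O(\rho+\delta_n/h)$.*

**Lemma 5.2.** *Under the conditions of Theorem 1,*
$$\frac1n\sum_j\hat\omega_j\Lambda(d_j)\langle U^\circ\varepsilon\rangle_j=N_n+o(r).$$

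The next lemma is needed only for the pilot. In that stage we put $u_{ij}=X_{ij}/b$ and $\|\phi\|^2=n^{-1}\sum_j\hat\omega_j|\phi_j|^2$.

**Lemma 5.3.** *Under the conditions of Lemma 1:*

(a) *$\sup|\hat f-f|=o(1)$. Uniformly over $j$ with $\hat\omega_j=1$, we have $\langle u\rangle_j=o(1)$ and $\langle uu^\top\rangle_j=I_p+o(1)$.*

(b) *In the norm $\|\cdot\|$, the quantities $\langle u\rangle_j$, $\langle Z-\nu(X_j)\rangle_j$ and $\langle u\{Z-\nu(X_j)\}^\top\rangle_j$ are $O(b)$, while $\langle\varepsilon\rangle_j$ and $\langle u\varepsilon\rangle_j$ are $o(b)$.*

(c) *If $\varphi$ is an integrable function of one observation and $E(\varphi\mid X)=0$, then $n^{-1}\sum_j\hat\omega_j|\langle\varphi\rangle_j|=o(1)$.*

**Proof of Lemma 1.** Put $B=|\beta-\beta_0|$, $B'=|\beta'-\beta_0|$ and $\mu_j(\beta)=g(T_j)-(\beta-\beta_0)^\top\nu(X_j)$. Within the window at $j$,
$$y_i-\beta^\top Z_i-\mu_j(\beta)=\varepsilon_i+bg'(T_j)\theta_0^\top u_{ij}-(\beta-\beta_0)^\top\{Z_i-\nu(X_j)\}+O(b^2). \tag{5.3}$$
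Apply (5.2) with regressor $\theta^\top u$. Lemma 5.3 gives, in the norm $\|\cdot\|$,
$$a_j=\mu_j(\beta)+O(b+bB),\qquad d_j=g'(T_j)\theta^\top\theta_0+o(1)+O(B). \tag{5.4}$$

The normal equation for $\theta'$ is
$$\frac1n\sum_j\hat\omega_jd_j^2\langle uu^\top\rangle_j\,\theta'=\frac1{nb}\sum_j\hat\omega_jd_j\langle u(y-\beta'^\top Z-a_j)\rangle_j.$$
Use (5.3) at $\beta'$, and write $\mu_j(\beta')-a_j=\{\mu_j(\beta')-\mu_j(\beta)\}+\{\mu_j(\beta)-a_j\}$. Lemma 5.3 and the Cauchy–Schwarz inequality yield
$$\|d\|^2\{I_p+o(1)\}\theta'=\frac1n\sum_j\hat\omega_jd_jg'(T_j)\,\theta_0+\|d\|\{o(1)+O(B+B')\}. \tag{5.5}$$
Hence $\|d\|\,|\theta'|=O(1+B+B')$.

The normal equation for $\beta'$ is $\sum_j\hat\omega_j\langle Z(y-\beta'^\top Z-a_j-bd_ju^\top\theta')\rangle_j=0$. After division by $n$, the term in $\theta'$ is $o(1+B+B')$. Insert (5.4), and apply Lemma 5.3(c) to $Z\varepsilon$ and $ZZ^\top-\pi(X)$. This gives
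$$\Pi_0(\beta'-\beta_0)=\Pi_1(\beta-\beta_0)+o(1+B+B'),$$
where $\Pi_0=n^{-1}\sum_j\hat\omega_j\pi(X_j)$ and $\Pi_1=n^{-1}\sum_j\hat\omega_j\nu(X_j)\nu(X_j)^\top$ do not depend on $\gamma$.

Condition (C6) remains true for $\{f(X)>c_1\}$ with some $c_1>c_0$, and by Lemma 5.3(a) these points are not trimmed. So, with probability tending to one,
$$0\le\Pi_1\le\Pi_0-cI,\qquad \Pi_0\le CI,\qquad \|g'(T)\|\ge c.$$
Thus $\Pi_0^{-1}\Pi_1$ is a contraction in the norm $(x^\top\Pi_0x)^{1/2}$. The $k$th iterate therefore satisfies $B_k\le C\lambda^kB_0+o(1)$, uniformly in $k$, for a fixed $\lambda<1$. This proves (i).

For (ii), suppose $|\theta^\top\theta_0|\ge c_2$, where $0<c_2\le1/2$, and that $B+B'$ is below a small constant depending on $c_2$. Then (5.4) and (5.5) give $\theta'=\theta_0/(\theta^\top\theta_0)+o(1)+O(B+B')$. Hence $\theta^+=\theta_0+o(1)+O(B+B')$, and in particular $\theta_0^\top\theta^+\ge1/2$. If $B_0$ is small enough, this applies at every step, and the bound on $B_k$ finishes the proof. □

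**Proof of Theorem 1.**

*Step 1: the score.* Let $V_{ij}=(Z_i^\top,d_jX_{ij}^\top)^\top$. The residual in (2.1) is $Y^\circ_{ij}$, so the normal equations of (2.2) are $D(\gamma'-\gamma)=\Psi$, where
$$D=\frac1n\sum_j\hat\omega_j\langle VV^\top\rangle_j,\qquad \Psi=\frac1n\sum_j\hat\omega_j\langle VY^\circ\rangle_j.$$
Taking residuals is an orthogonal projection, and $V^\circ=\Lambda(d_j)U^\circ$. Therefore
$$\Psi=\frac1n\sum_j\hat\omega_j\Lambda(d_j)\langle U^\circ Y\rangle_j. \tag{5.6}$$

Within the window at $j$, Taylor's formula gives
$$Y_i=\varepsilon_i+g(t_j)+hg'(t_j)u_{ij}+\tfrac12h^2g''(t_j)u_{ij}^2-U_i^\top\Lambda_j(\gamma-\gamma_0)+O(h^3+\rho\Delta).$$
Insert this in (5.6). The second and third terms are orthogonal to $U^\circ$. By Lemma 5.1(b), the quadratic term and the remainder contribute $O(h^2\rho+\rho\Delta)=o(r)$. Lemma 5.1 and the ergodic theorem give
$$\frac1n\sum_j\hat\omega_j\Lambda(d_j)\langle U^\circ U^{\circ\top}\rangle_j\Lambda_j=W_0+o(1). \tag{5.7}$$
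Together with Lemma 5.2, this shows that
$$\Psi=N_n-W_0(\gamma-\gamma_0)+o(r). \tag{5.8}$$

Also $\langle VV^\top\rangle_j\ge\langle V^\circ V^{\circ\top}\rangle_j$, and (5.7) holds with $\Lambda(d_j)$ in place of $\Lambda_j$. Hence
$$W_0-o(1)I\le D\le CI. \tag{5.9}$$

*Step 2: the normalization.* The matrix $D$ is nearly singular in the direction $\eta=(0^\top,\theta^\top)^\top$, so we separate that direction. Since $\eta^\top V_{ij}=hd_ju_{ij}$, Lemma 5.1 and (C6) give
$$\eta^\top\Psi=0,\qquad |D\eta|=O(h^2),\qquad \eta^\top D\eta\ge ch^2.$$
Write $\gamma'-\gamma=x+\chi\eta$ with $x\in\mathcal E$. The equation $\eta^\top D(x+\chi\eta)=0$ yields $\chi=O(|x|)$.

Let $P$ be the orthogonal projection onto $\mathcal E$, and let $D_{\mathcal E}$ be $PD$ restricted to $\mathcal E$. Then $D_{\mathcal E}x=P\Psi+O(h^2|x|)$. Since $N_n=O_P(n^{-1/2})$, relations (5.8) and (5.9) give
$$x=D_{\mathcal E}^{-1}P\Psi+o(r),\qquad |x|=O_P(1)\,r.$$

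Let $x_\theta$ be the $\theta$-component of $x$. Then $\theta'=(1+\chi)\theta+x_\theta$ and $\theta^\top x_\theta=(\theta-\theta_0)^\top x_\theta=O(\Delta|x|)$. The first entry of $\theta'$ is positive, because $\theta'$ is close to $\theta_0$. Rescaling therefore gives
$$\gamma^+=\gamma+x+O(|x|^2+\Delta|x|)=\gamma+D_{\mathcal E}^{-1}P\Psi+o(r).$$

*Step 3: the iteration.* Put $\zeta=P(\gamma-\gamma_0)$ and $\zeta^*=W_0^-N_n$. Because $|\theta|=|\theta_0|=1$, we have $\gamma-\gamma_0=\zeta+O(\Delta^2)$. Steps 1 and 2 give
$$\zeta^+-\zeta^*=(I-D_{\mathcal E}^{-1}W_0)(\zeta-\zeta^*)+o(r).$$

Equip $\mathcal E$ with the norm $|x|_W=(x^\top W_0x)^{1/2}$. The operator $I-D_{\mathcal E}^{-1}W_0$ is self-adjoint for this norm, and by (5.9) its eigenvalues lie in $[-o(1),1-c]$. Also $r\le C|\zeta-\zeta^*|_W+O_P(n^{-1/2})$. So, for a fixed $\lambda<1$ and with probability tending to one,
$$|\zeta^+-\zeta^*|_W\le\lambda|\zeta-\zeta^*|_W+o(n^{-1/2})\qquad\text{for all }\gamma\in\Gamma_n.$$
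The starting error, $\zeta^*$ and the last term are all $o_P(\epsilon_n)$. By induction, every iterate stays in $\Gamma_n$, and
$$|\zeta_k-\zeta^*|_W\le\lambda^k|\zeta_0-\zeta^*|_W+o(n^{-1/2})\qquad\text{uniformly in }k.$$
Every final value therefore satisfies
$$\hat\gamma-\gamma_0=W_0^-N_n+o_P(n^{-1/2}).$$

By (2.3), the terms of $nN_n$ are stationary ergodic martingale differences with covariance $W_2$. The martingale central limit theorem, applied to linear combinations, proves the first assertion.

*Step 4: the link.* Take $\gamma=\hat\gamma$, so that $\Delta=O_P(n^{-1/2})$, and center the window at $v$. Since $f_0(v)>0$, the proof of Lemma 5.1(b) applies with $t_j$ and $T_j$ replaced by $v$. Within the window,
$$Y_i=\varepsilon_i+g(v)+hg'(v)u_i+\tfrac12h^2g''(v)u_i^2+O(h^3+\Delta|U_i|).$$
By (5.2), the intercept of $u^2$ is $\kappa_2+O(\rho)$, and that of the remainder is $O(h^3+\Delta)$. By Lemma A.2 below, the intercept of $\varepsilon$ is $S_{K,\varepsilon}(\theta_0,v)/f_0(v)+O(\rho\delta_n+r)$. Thus
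$$\hat g(v)-g(v)-\tfrac12\kappa_2g''(v)h^2=S_{K,\varepsilon}(\theta_0,v)/f_0(v)+O_P(n^{-1/2}).$$

The martingale differences $M_{ni}=(nh)^{-1/2}K\{(T_i-v)/h\}\varepsilon_i$ satisfy
$$\sum_iM_{ni}^2=S_{K^2,\varepsilon^2}(\theta_0,v).$$
The mean of this sum tends to $f_0(v)\sigma^2(v)\int K^2$. By Lemma A.2 with $s=3/2$, the sum has the same limit in probability. Finally, $\max_i|\varepsilon_i|=o_P(n^{1/3})$ and $n^{1/3}\le(nh)^{1/2}$, so $\max_i|M_{ni}|\to0$ in probability. The martingale central limit theorem gives the second assertion. □

### 5.2. Proofs of Lemmas 5.1–5.3

We begin with two uniform bounds. They follow the usual truncation and grid method; see Hansen [7].

**Lemma A.1.** *Assume (C1). Consider at most $n^C$ functions $F$ of one observation, each with $|F|\le\tau$ and $EF^2\le\sigma^2$. With probability tending to one, all of them satisfy*
$$\Big|\sum_i(F_i-EF)\Big|\le(\log n)^3(\sigma n^{1/2}+\tau).$$

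**Proof.** Use the Bernstein-type inequality with $\ell=\lceil(\log n)^{3/2}\rceil$, $M=2\tau$ and $\sigma_\ell^2\le\ell^2\sigma^2$. Each failure probability is at most $Cn\exp\{-c(\log n)^{3/2}\}$. Sum over the functions. □

**Lemma A.2.** *Assume (C1), (C2) and the bandwidth condition of Theorem 1. Let $L$ be Lipschitz with compact support, let $\varphi$ be a function of one observation, and put $\bar S=S_{L,\varphi}-ES_{L,\varphi}$. Set*
$$\tau_n=\begin{cases}\delta_n&\text{if }E(|\varphi|^3\mid X)\text{ is bounded},\\ (\log n)^3n^{1/s-1}/h&\text{if }E|\varphi|^s<\infty,\ 1\le s\le2.\end{cases}$$
*Then, uniformly in $z=(\theta,v)$ and $z'=(\theta',v')$ with directions near $\theta_0$,*
$$\bar S(z)=O(\tau_n),\qquad \bar S(z)-\bar S(z')=O(\tau_n|z-z'|/h+1/n).$$

**Proof.** We may confine $v$ and $v'$ to a compact interval at whose endpoints $S_{L,\varphi}$ vanishes. Put $s=3$ in the first case, and let $\tau=n^{1/s}$. For $z\ne z'$, consider
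$$F=\frac{L\{(\theta^\top X-v)/h\}-L\{(\theta'^\top X-v')/h\}}{\min(1,|z-z'|/h)}\,\varphi.$$
Then $|F|\le C|\varphi|$, and $F$ vanishes unless $X$ lies in a set of probability at most $Ch$.

Replace $\varphi$ by $\varphi I(|\varphi|\le\tau)$. Since $nP(|\varphi|>\tau)\to0$, no summand changes with probability tending to one. The value of $nEF$ changes by at most $Cn\tau^{1-s}=C\tau$. After truncation, $nEF^2\le Cnh$ in the first case, and $nEF^2\le Cn\tau^{2-s}=C\tau^2$ in the second.

Apply Lemma A.1 to all pairs from a grid of mesh $n^{-4}$. As $n^{1/3}\le(nh)^{1/2}$, we obtain on the grid
$$|\bar S(z)-\bar S(z')|\le C\tau_n\min(1,|z-z'|/h).$$
The truncated sums have Lipschitz constant at most $Cn^2$, so leaving the grid costs $O(1/n)$. Taking $v'$ at an endpoint gives the bound on $\bar S(z)$. □

**Proof of Lemma 5.1.** If $\psi(x)=E(\varphi\mid X=x)$ is Lipschitz, then (5.1) gives
$$ES_{L,\varphi}(\theta,v)=\int L(u)Q_\psi(\theta,v+hu)\,du=Q_\psi(\theta,v)\int L+O(h). \tag{5.10}$$
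Take $L(u)=u^kK(u)$ and $\varphi=1$ or $U$. By Lemma A.2 and $\delta_n=o(h)$,
$$S_{L,\varphi}(\theta,t_j)=f_0(T_j)E(\varphi\mid T=T_j)\int L+O(\rho).$$
For odd $k$ the sum is $O(h)$, because $\int L=0$ in (5.10). For $\varphi=UU^\top$ the same formula holds with error $o(1)$, by the case $s=3/2$. This proves the first part of (a). Dividing by $\hat f_j$ and using (5.2) proves (b).

The two trimming indicators can differ only if $|f_0(T_j)-c_0|=O(\rho)$. In that case $T_j$ is within $O(\rho)$ of the finite set $\mathcal V$. By Lemma A.2 with $\varphi=1$ and $L\ge I_{[0,1]}$, every interval of length $h$ contains $O(nh)$ of the $T_j$. So only $O(n\rho)$ indicators differ. Since $G(t_j)-G(T_j)=O(\Delta)$, part (a) follows.

For (c), write $E(Y\mid X=x)=g(\theta^\top x)+\psi(x)$, where
$$\psi(x)=g(\theta_0^\top x)-g(\theta^\top x)-(\beta-\beta_0)^\top\nu(x),\qquad \|\psi\|_{\rm Lip}\le C\Delta.$$
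By (5.1),
$$\begin{aligned}ES_{uK,\,Y-g(v)}(\theta,v)&=\int uK(u)\big[\{g(v+hu)-g(v)\}Q_1(\theta,v+hu)+Q_\psi(\theta,v+hu)\big]du\\&=h\{\kappa_2g'(v)Q_1(\theta,v)+O(\rho)\}.\end{aligned}$$
Similarly, $ES_{K,\,Y-g(v)}(\theta,v)=O(\rho)$. Both sums fluctuate by $O(\delta_n)$, because $Y-g(v)$ is a linear combination of $y$, $Z$ and $1$ with bounded coefficients. Now $hd_j$ is the slope of $Y-g(t_j)$ in (5.2), which gives (c). □

**Proof of Lemma 5.2.** Let $e(\theta,v)$ be the vector formed by $S_{K,U\varepsilon}$ and $S_{K,\varepsilon}$. It has mean zero. Put $e_0(v)=e(\theta_0,v)$, and let $\|\cdot\|_2$ be the norm of $L^2(dv)$.

*Bounds at $\theta_0$.* For square integrable $\varphi=\phi(U)\varepsilon$, the summands of $S=S_{K,\varphi}(\theta_0,\cdot)$ are uncorrelated by (2.3). Hence
$$E\|S\|_2^2\le\frac{CE\varphi^2}{nh},\qquad E\|S'\|_2^2\le\frac{CE\varphi^2}{nh^3}.$$
Since $\sup S^2\le2\|S\|_2\|S'\|_2$, we also have $E\sup S^2\le CE\varphi^2/(nh^2)$. Apply this bound to the part of $e_0$ coming from $|U_i|>M$. The remaining part is $O(\delta_n)$ by Lemma A.2. Letting $n\to\infty$ and then $M\to\infty$, we obtain
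$$\sup|e_0|=o(n^{-1/2}/h),\qquad \|e_0'\|_2=o(1). \tag{5.11}$$

*Reduction to $\theta_0$.* By Lemmas 5.1(b) and A.2,
$$\langle U^\circ\varepsilon\rangle_j=\hat f_j^{-1}(I,-m_j)\,e(\theta,t_j)+O(h\delta_n),$$
and the rows belonging to $X$ are $O(\delta_n)$. Define
$$A(v)=\omega(v)f_0(v)^{-1}\Lambda(g'(v))\,(I,-m(v)),$$
with $A=0$ where $\omega=0$. We make three replacements in the sum of the lemma.

1. Replace $\Lambda(d_j)$ by $\Lambda_j$. Only the $X$-rows change, so the error is $O(\rho\delta_n+\delta_n^2/h)=o(r)$.
2. Replace $e(\theta,t_j)$ by $e_0(T_j)$. By Lemma A.2 with $s=2$, the error is $O\{\Delta(\log n)^3/(n^{1/2}h^2)+1/n\}=o(r)$.
3. Replace $\hat\omega_j\hat f_j^{-1}\Lambda_j(I,-m_j)$ by $A(T_j)$. By Lemma 5.1 and (5.11), the error is $O(\rho)\sup|e_0|=o(r)$.

The sum is thus $\int Ae_0\,dF_n+o(r)$, where $F_n$ is the empirical distribution function of the $T_j$.

*Integration by parts.* Let $F_0$ be the distribution function of $T$. The function $A$ has compact support and is piecewise Lipschitz, with jumps only in $\mathcal V$. So it has bounded variation, and
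$$\Big|\int Ae_0\,d(F_n-F_0)\Big|\le\sup|e_0|\int|F_n-F_0|\,|dA|+\sup|A|\,\|F_n-F_0\|_2\|e_0'\|_2.$$
Since $\sum_k\alpha(k)<\infty$, we have $E\{F_n(v)-F_0(v)\}^2\le C/n$ for every $v$. By (5.11), the right side is $o(n^{-1/2})$.

It remains to consider
$$\int Ae_0\,dF_0=\frac1n\sum_i\varepsilon_i\int\frac1hK\Big(\frac{T_i-v}{h}\Big)\omega(v)\Lambda(g'(v))\{U_i-m(v)\}\,dv.$$
The inner integral is bounded by $C(1+|U_i|)$, and it tends to $\omega(T_i)\xi_i$ unless $T_i\in\mathcal V$. The summands of the difference from $N_n$ are uncorrelated. By dominated convergence, this difference has mean square $o(1/n)$. □

**Proof of Lemma 5.3.** Let $L$ be an entry of $H$, $uH$ or $uu^\top H$, and put
$$R_{L,\varphi}(x)=\frac1{nb^p}\sum_iL\Big(\frac{X_i-x}{b}\Big)\varphi_i,\qquad \bar R=R_{L,\varphi}-ER_{L,\varphi}.$$
On $\mathcal D$ we have $ER_{L,1}=f\int L+O(b)$ and $ER_{L,Z}=\nu ER_{L,1}+O(b)$. Also, $nb^p\ge n^{2/(p+2)}$ for large $n$. For bounded $\varphi$, Lemma A.1 on a grid of mesh $n^{-3}$ therefore gives $\sup|\bar R|=o(1)$. This proves (a), and (c) for bounded $\varphi$.

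For general $\varphi$, note that $\sum_j\hat\omega_jw_{ij}\le\hat f(X_i)/c_0=O(1)$. The average in (c) is thus at most $Cn^{-1}\sum_i|\varphi_i|$. Approximating $\varphi$ in $L^1$ by bounded variables with conditional mean zero proves (c).

For (b), it suffices to show, for $\varphi=1$, $\varepsilon$ or an entry of $Z$, that uniformly in $j$
$$E\bar R(X_j)^2\le C\log n/(nb^p)=o(b^2).$$
Let $\ell=\lceil C_1\log n\rceil$. The terms of $\bar R(X_j)$ with $|i-j|\le\ell$ have total $L^2$ norm at most $C\ell/(nb^p)$, which is small enough.

Let $F(x)$ be the sum of the centered terms with $i<j-\ell$; the terms with $i>j+\ell$ are treated in the same way. Each term has variance at most $C/(n^2b^p)$. Use the Cauchy–Schwarz inequality for lags up to $\ell$, and Davydov's inequality with exponents $(3,3)$ beyond. This gives
$$EF(x)^2\le C\ell/(nb^p)+n^C\alpha(\ell)^{1/3}.$$

Partition $\mathcal D$ into at most $n^C$ cells $\mathcal D_k$ of diameter at most $n^{-3}$, and choose $x_k\in\mathcal D_k$. Moving $X_j$ to the chosen point of its cell changes $F(X_j)$ by at most $Cn^{-2}$ in $L^2$. Davydov's inequality with exponents $(3/2,\infty)$ gives
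$$\sum_kE\{F(x_k)^2I(X_j\in\mathcal D_k)\}\le\max_kEF(x_k)^2+n^C\alpha(\ell)^{1/3}.$$
The exponents $C$ do not depend on $C_1$. Taking $C_1$ large completes the proof. □
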